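# The Sample Complexity of Orthant Face Prediction for Strongly Convex $\ell_1$-Regularized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthant based stochastic methods such as OBProx-SG predict an orthant face and then look for a sparse solution inside it. We ask how many stochastic gradients are needed before such a face can be fixed. Let the loss be $\mu$-strongly convex and $L$-smooth with $\kappa=L/\mu\ge2$, let the minimizer be $s$-sparse, and let the gradient oracle have variance at most $\sigma^2$. The face may keep $m\ge s$ coordinates. It must contain some $s$-sparse $\varepsilon$-optimal point, which the method need not find. For fixed $s$, fixed regularization weight $\lambda>0$ and all small $\varepsilon$, the worst-case cost over all dimensions is $\Theta(\Pi\sigma^2/(\mu\varepsilon))$, where
$$\Pi=\max\Big\{\kappa^{\frac{s-1}{s+1}},\ \min\big\{\kappa^{\frac{s}{s+2}},\ \kappa\, m^{-1/s}\big\}\Big\}.$$
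Thus, for $s\ge2$, no finite $m$ restores the usual rate $\sigma^2/(\mu\varepsilon)$. If instead $\lambda^2\le\mu\varepsilon\kappa^{-s/(s+2)}$ and $s\ge3$, the factor is $\kappa^{s/(s+2)}$ even when a full orthant may be returned. These lower bounds use a general bounded-variance oracle. For large $s$ and $\kappa$, we also prove a factor of order $\kappa$ on finite sums with smooth components and bounded noise. It holds for methods that sample components independently, make subexponentially many evaluations in $s$, and discard at least half of the coordinates.

**Keywords:** Stochastic Learning · Sparsity · Orthant Prediction · Lower Bounds

## 1 Introduction

Sparse models are cheap to store and evaluate, and they are cheap to train if unnecessary coordinates can be discarded early. A standard formulation is
$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+\lambda\|x\|_1,\tag{1}$$
where $f$ is accessed through stochastic gradients. On a face of an orthant the regularizer is linear, so (1) becomes a smooth problem in fewer variables. Deterministic orthant based methods exploit this and revise the face as they proceed [2].

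Chen et al. [7] brought the idea to stochastic optimization. Their OBProx-SG uses proximal stochastic gradient (Prox-SG) Steps to predict a face and Orthant Steps to prune within it. The variant they recommend, OBProx-SG+, switches to Orthant Steps permanently. After the switch, no sign flips and no discarded coordinate returns.

For strongly convex $f$, their Theorem 3 bounds the switching time in terms of the smallest nonzero magnitude in the minimizer $x^*$. The bound degenerates with that magnitude and says nothing about the size of the face. One would like a stronger guarantee. A dense $\varepsilon$-optimal point costs order $\sigma^2/(\mu\varepsilon)$ samples [1, 10]. Can the same budget produce a small face that still contains a sparse $\varepsilon$-optimal point?

Earlier work does not settle this question. Dual averaging and variance-reduced methods eventually identify the support under nondegeneracy [8, 11, 14], but the identification time depends on the instance. Sparse online-to-batch conversion [17] aims to combine fast rates with sparse outputs. The oracle lower bounds for problems with sparse optima in [1] allow dense outputs.

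With exact gradients, Axiotis and Sviridenko [4, 5] compete with an $s$-sparse point using $O(\kappa s)$ coordinates. The closest lower bound we know is by Lin, Mirrokni and Woodruff [12]. Under a form of the Small-Set Expansion Hypothesis, they show that polynomial-time methods cannot improve this exponent of $\kappa$ for least squares. Their result concerns computing a sparse point. Ours are unconditional oracle bounds for the weaker task of not discarding every good sparse point.

**Our Contributions.** We assume that $f$ is smooth and strongly convex and that $x^*$ is $s$-sparse. We assume no lower bound on its nonzero entries.

- For bounded-variance oracles, fixed $s$, fixed $\lambda>0$ and small $\varepsilon$, we determine the cost of predicting a face of each size $m$, up to factors depending only on $s$. Enlarging the face helps only between $m=\kappa^{2s/(s+2)}$ and $m=\kappa^{2s/(s+1)}$ (Theorems 1 and 2).
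- In the same oracle model, with $s\ge3$ and small $\lambda$, predicting the signs alone costs as much as finding a sparse solution, again up to factors depending only on $s$ (Theorem 3).
- For large $s$ and $\kappa$, we construct finite sums satisfying Assumption 1 of [7] on which early pruning fails. With independently sampled components and subexponentially many evaluations in $s$, the success probability is at most about the fraction of coordinates kept (Theorem 4).

## 2 The Randomized Face Search Method

We first describe the method that attains the upper bounds. It serves to show that the lower bounds are sharp, and its constants are not practical.

Unmarked norms are Euclidean, and $x_I$ is $x$ with the entries outside $I$ set to zero. A sign vector $\varsigma\in\{-1,0,1\}^n$ defines the face
$$\mathcal O=\{x:\ x_i=0\ \text{ or }\ \operatorname{sign}(x_i)=\varsigma_i\ \text{ for every } i\},$$
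whose *size* is $\|\varsigma\|_0$. The face of a point is the face of its sign vector. We call $\mathcal O$ **$(k,\varepsilon)$-good** if it contains some $y$ with $\|y\|_0\le k$ and $F(y)-F^*\le\varepsilon$, where $F^*=F(x^*)$.

The method has two modes. With $A=13\cdot10368$, set
$$\rho=A\kappa^{\frac{s}{s+2}}\ \ \text{(point mode)},\qquad \rho=A\max\{\kappa^{\frac{s-1}{s+1}},\kappa m^{-1/s}\}\ \ \text{(cover mode)}.$$

> **Algorithm 1. Randomized Face Search.**
>
> 1. If $\rho>\kappa$, localize to accuracy $\varepsilon/(5\kappa)$, keep the $s$ entries of largest magnitude, and return the face of that point.
> 2. Otherwise localize to accuracy $\varepsilon/\rho$, obtaining $z$. Set $r=\sqrt{2\varepsilon/(\rho\mu)}$ and $h=\rho/(5184\kappa)$.
> 3. *Point mode.* Run $\lceil6(2/h)^s\rceil$ independent trials. Each starts from $I=\emptyset$ and makes $s+1$ Probe Steps, adding one drawn index to $I$ after each of the first $s$. Select one candidate and return its face.
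> 4. *Cover mode.* Run $\lceil12(2/h)^{s-1}\rceil$ independent trials. Each starts from $I=\emptyset$ and makes $s$ Probe Steps, adding one drawn index after each of the first $s-1$ and $\lceil1/h\rceil$ drawn indices after the last. Return a face on the set $J$ of all drawn indices.

**Localization Step.** To localize to accuracy $\varepsilon_0$ is to compute $z$ with $F(z)-F^*\le\varepsilon_0$ with probability at least $0.95$. We use Prox-SG with averaging and restarts, following the multistage idea of [10]. On a closed convex set $X$, a Prox-SG iteration with stochastic gradient $g_t$ is
$$y_{t+1}=\arg\min_{y\in X}\ \langle g_t,y\rangle+\lambda\|y\|_1+\frac{\|y-y_t\|^2}{2\alpha}.\tag{2}$$

**Probe Step.** Given $I$, this step produces a score vector $v$ that vanishes on $I$. If $\|z_{I^c}\|>2r$, set $v=z_{I^c}$. Otherwise run (2) from $y_0=z_I$ on
$$X=\{y:\ y=y_I,\ \|y-z_I\|\le r\}$$
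for $\ell$ iterations, where
$$\ell=\Big\lceil C_1\Big(\frac{Lr^2}{\varepsilon}+\frac{\sigma^2r^2}{\varepsilon^2}\Big)\Big\rceil,\qquad \alpha=\min\Big\{\frac1{2L},\frac r{\sigma\sqrt\ell}\Big\},$$
and $C_1$ is a large absolute constant. Record the average $\bar y$ of $y_1,\dots,y_\ell$ as a *candidate*. With $\tilde g$ the average of $g_0,\dots,g_{\ell-1}$, set $v_i=(|\tilde g_i|-\lambda)_+$ for $i\notin I$.

A draw picks index $i$ with probability $v_i^2/\|v\|^2$ and is skipped if $v=0$. The gradient scores follow greedy selection [16]. Sampling by squared entries also appears in [4].

**Output Mechanism.** Point mode estimates objective values by integrating stochastic gradients along segments and selects a candidate by median elimination [9]. It returns $\{0\}$ if there is no candidate. Cover mode averages $\lceil320\sigma^2/\lambda^2\rceil$ gradients at $z$ to obtain $\hat g$, and uses the signs $-\operatorname{sign}(\hat g_i)$ on $J$. It is cheaper because it never tests the last level of the search.

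## 3 Complexity Analysis

Throughout, $c$ and $C$ are positive absolute constants. Proofs are in the appendices.

**Assumption A.** The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu\ge2$. The minimizer satisfies $\|x^*\|_0\le s$ and $F(0)-F^*\le\Delta$. At any queried point $x$, the oracle returns a fresh random vector $g$ with $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$. Here $s\ge1$ and $\sigma,\Delta>0$.

For $k,m\ge s$, let $T^*(k,m,\varepsilon)$ be the least number of oracle calls with which some randomized method returns a $(k,\varepsilon)$-good face of size at most $m$ with probability at least $3/4$. The guarantee must hold on every instance of Assumption A in every dimension. The method knows all parameters, may query dense points, and has unlimited computation. The value $m=\infty$ means that the size is unrestricted. For finite $m$, $\Pi$ is as in the abstract.

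**Theorem 1.** *Let $\varepsilon\le\sigma^2/L$.*

*(i) For every $\lambda\ge0$,*
$$T^*(s,s,\varepsilon)\le C\kappa^{\frac s{s+2}}\frac{\sigma^2}{\mu\varepsilon}+C\kappa\log\Big(2+\frac{\kappa\Delta}\varepsilon\Big).$$

*(ii) If also $\varepsilon\le\lambda^2/(32L)$, then for $s\le m<\infty$,*
$$T^*(s,m,\varepsilon)\le C\,\Pi\,\frac{\sigma^2}{\mu\varepsilon}+C\kappa\log\Big(2+\frac{\kappa\Delta}\varepsilon\Big).$$

The logarithmic term is negligible as $\varepsilon\to0$. The next result shows that the leading term has the right dependence on both $\kappa$ and $m$.

**Theorem 2.** *Let $k\ge s$, $s\le m<\infty$ and $\lambda\ge0$. For all $\varepsilon$ below a threshold depending only on $\kappa,k,m,\Delta$,*
$$T^*(k,m,\varepsilon)\ge\frac c{k^2s^3}\,\Pi\,\frac{\sigma^2}{\mu\varepsilon}.$$

For fixed $k\ge s$, fixed $\lambda>0$ and small $\varepsilon$, there are therefore three regimes.

| Size of the face | Cost relative to $\sigma^2/(\mu\varepsilon)$ |
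|---|---|
| $m\le\kappa^{2s/(s+2)}$ | $\kappa^{s/(s+2)}$ |
| $\kappa^{2s/(s+2)}\le m\le\kappa^{2s/(s+1)}$ | $\kappa m^{-1/s}$ |
| $\kappa^{2s/(s+1)}\le m<\infty$ | $\kappa^{(s-1)/(s+1)}$ |

The instances for the last row have dimension $2m+O_s(\kappa^2)$. For large $m$, that bound thus applies to a method that discards only about half of the coordinates.

Theorem 2 applies to OBProx-SG+ at any time after the switch at which at most $m$ coordinates survive. If the face is not good at that time, no later iterate is both $k$-sparse and $\varepsilon$-optimal, however many samples follow. One might hope that the switch itself is harmless when the iterate is dense. For small $\lambda$ it is not.

**Theorem 3.** *Let $k\ge s\ge3$. For all $\varepsilon$ below a threshold depending only on $\kappa,k,\Delta$, and all $\lambda\ge0$ with $\lambda^2\le\mu\varepsilon\kappa^{-s/(s+2)}$,*
$$T^*(k,\infty,\varepsilon)\ge\frac c{k^2s^3}\,\kappa^{\frac s{s+2}}\frac{\sigma^2}{\mu\varepsilon}.$$

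For fixed $k$, this matches Theorem 1(i). At the budget $T=\kappa^{s/(s+2)}\sigma^2/(\mu\varepsilon)$, the condition on $\lambda$ reads $\lambda\le\sigma/\sqrt T$. Some such condition is needed, because for fixed $\lambda>0$ the signs can eventually be read from the gradient, as in cover mode.

Assumption 1 of [7] asks for more than bounded variance: mini-batch gradients must be Lipschitz and bounded on a level set. We do not claim this for the oracles behind Theorems 2 and 3. The last theorem does meet that assumption, and it has no loss polynomial in $s$.

**Theorem 4.** *Let $k\ge s\ge3$, $\kappa s/k\ge2^{20}$, $n>33k$ and $\lambda\ge0$. Consider a method that draws $T\ge1$ unlabeled components of a finite sum independently and uniformly, and makes at most $R$ value-and-gradient evaluations of them at arbitrary points. There is a finite sum on $\mathbb R^n$ with the following properties.*

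*(i) Every component is $\mu$-strongly convex and $L$-smooth, and $x^*$ is $s$-sparse.*

*(ii) The gradient noise does not depend on $x$, has variance at most $\sigma^2$, and has norm at most $2\sigma$.*

*(iii) For $\varepsilon=2^{-26}\,\frac{\kappa s}k\,\frac{\sigma^2}{\mu T}$, the method returns a $(k,\varepsilon)$-good face of size at most $m$ with probability at most*
$$\frac m{n-33k}+\sqrt{2R}\,e^{-s/128}.$$

This covers OBProx-SG with independently sampled mini-batches, under any step sizes, batch sizes and switching rule. When $s\ge C\log(2R)$ and $n\gg k$, such a method cannot reliably discard half of the coordinates while retaining a $k$-sparse point of error $O(\sigma^2/(\mu T))$, unless $k=\Omega(\kappa s)$.

## 4 Hard Instances

Each construction hides a sparse minimizer among many similar sparse decoys. We write $P_K$ for the projection onto a closed convex set $K$.

### 4.1 Bounded-variance setting: a hidden path

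Consider the $q$-ary tree of depth $d$ whose nodes are words over $\{1,\dots,q\}$. Give each non-root node $v$ its own coordinate vector $b_v$. For a leaf $w$, let $p_w$ be the sum of $b_v$ over the nonempty prefixes $v$ of $w$. Let $K$ be the convex hull of the $p_w$.

Choose a leaf $\theta$ uniformly at random. We use three families, each with a planted vector $p$ and two polytopes $C_\theta\subseteq C_0$.

- **Plain tree ($d=s$).** Here $p=p_\theta$ and $C_0=\operatorname{conv}(\{0\}\cup\{b_w:w\text{ a leaf}\})$. To obtain $C_\theta$, delete the generator $b_\theta$.
- **Folded tree ($d=s\ge3$).** This is the plain tree, except that for $i<j$ the two-letter words $ij$ and $ji$ share one coordinate with opposite signs: $b_{ji}=-b_{ij}$.
- **Tree with a pool ($d=s-1\ge1$).** Append coordinates $e_1,\dots,e_{2m}$ to the unfolded tree and replace $K$ by $K\times\mathbb R^{2m}$. Choose $j$ uniformly and independently of $\theta$, and set $p=p_\theta+e_j$. The generators of $C_0$ are $0$ and all $b_w-e_l$ with $w$ a leaf. To obtain $C_\theta$, delete $b_\theta-e_l$ for every $l\ne j$.

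In all three cases, define
$$M_\theta(x)=\max_{u\in C_\theta}\big\{\langle u,x\rangle-\tfrac12\|u\|^2\big\},\qquad \psi_\theta(x)=\tfrac12\operatorname{dist}^2(x,K)+\tfrac1qM_\theta(x),$$
$$f(x)=\frac\mu2\|x-ap\|^2+\frac{La^2}4\psi_\theta(x/a)-\lambda\langle\zeta,x\rangle,\qquad a^2=\frac{4096k^2d^2q\,\varepsilon}L.\tag{3}$$
Here $\zeta=p$ for the folded tree and $\zeta=\mathbf 1$ otherwise.

A sparse point near $K$ must place substantial weight on some leaf, and $M_\theta$ penalizes every leaf except $\theta$. The plain tree forces the method to keep the right leaf. The folded tree forces it to know a sign that depends on that leaf. The pool forces it to keep a coordinate that is indistinguishable from the others until the right leaf is tested.

To conceal $\theta$, we use a Bernoulli oracle of the kind used in [3], together with the principle from [15] that gradients with small variance across a family reveal little about its members.

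### 4.2 Finite-sum setting: a hidden vertex

Let $D=\lfloor(s-1)/2\rfloor\ge s/4$ and $N=n-D-32k$. Split $x=(x^1,x^2,x^3)\in\mathbb R^D\times\mathbb R^{32k}\times\mathbb R^N$, and set
$$K_0=\{\|x^1\|\le\tfrac12\}\times Y\times\mathbb R^N_+,\qquad Y=\Big\{y\ge0:\ \sum_{i\notin I}y_i\ge\frac{\sqrt D}4\ \text{ whenever }|I|\le k\Big\}.$$
Choose independently and uniformly a vector $u\in\{\pm D^{-1/2}\}^D$, a $D$-element subset $U$ of the second block, and an index $j$ of the third. Put
$$p=(u,\ \mathbf 1_U/\sqrt D,\ e_j),\qquad K_p=\overline{\operatorname{conv}}(K_0\cup\{p\}).$$
Hiding a random point outside a convex body is a classical device in oracle lower bounds; see [6].

Let $\beta=1/\lceil4\sqrt T\rceil$, $a=\sigma\beta/(5\mu)$ and $o=(6\cdot\mathbf 1/\sqrt D,0,0)$. The components are
$$f(x;b)=\frac\mu2\|x-ao\|^2-\frac\sigma{\sqrt D}\langle b,x^1\rangle+\frac{(L-\mu)a^2}2\operatorname{dist}^2(x/a-o,K_p)-\lambda\langle\mathbf 1,x\rangle,\tag{4}$$
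where $b\in\{\pm1\}^D$ has independent entries with means $\beta\operatorname{sign}(u_i)$. These probabilities are rational, so $f=\mathbb Ef(\cdot\,;b)$ is a finite average with repeated components.

## 5 Conclusions

For smooth strongly convex losses, committing to a face that contains a good sparse point can cost polynomially more in $\kappa$ than optimizing the objective. We determined the factor for every face size under bounded variance, fixed sparsity, fixed $\lambda>0$ and small $\varepsilon$. We also showed that a factor of order $\kappa s/k$ persists on smooth finite sums when $s$ is large compared with the logarithm of the number of evaluations.

These are worst-case statements. The nonzero entries of our minimizers shrink with $\varepsilon$, so there is no conflict with eventual identification on a fixed nondegenerate problem. Our hard losses are in general not quadratic. We leave open the Lasso case, the sharp dependence on $k$ and $s$ in Theorems 2 and 3, and the analogue of Theorem 3 for $s\le2$.

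## Appendix A. Proof of Theorem 1

Write $S=\operatorname{supp}(x^*)$, $g^*=\nabla f(x^*)$ and $B(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. We use the standard inequalities [13, Section 2.1]
$$\max\Big\{\frac\mu2\|x-y\|^2,\ \frac{\|\nabla f(x)-\nabla f(y)\|^2}{2L}\Big\}\le B(x,y)\le\frac L2\|x-y\|^2.\tag{5}$$
Optimality gives $|g_i^*|\le\lambda$ for all $i$, and $g_i^*=-\lambda\operatorname{sign}(x_i^*)$ on $S$. Hence
$$F(x)-F^*=B(x,x^*)+\sum_i(g_i^*x_i+\lambda|x_i|),\tag{6}$$
and every term on the right is nonnegative.

**Lemma 1.** *Let $\alpha\le1/(2L)$ and $\xi_t=g_t-\nabla f(y_t)$. For every $w\in X$, iteration (2) satisfies*
$$F(y_{t+1})\le f(y_t)+\langle\nabla f(y_t),w-y_t\rangle+\lambda\|w\|_1+\frac{\|y_t-w\|^2-\|y_{t+1}-w\|^2}{2\alpha}+\alpha\|\xi_t\|^2+\langle\xi_t,w-y_t\rangle.$$

*Proof.* Let $d=y_{t+1}-y_t$. Smoothness and $-\langle\xi_t,d\rangle\le\alpha\|\xi_t\|^2+\|d\|^2/(4\alpha)$ give
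$$F(y_{t+1})\le f(y_t)+\langle g_t,d\rangle+\lambda\|y_{t+1}\|_1+\frac{\|d\|^2}{2\alpha}+\alpha\|\xi_t\|^2.$$
Now compare $y_{t+1}$ with $w$ in (2), whose objective is $1/\alpha$-strongly convex. ∎

**Lemma 2.** *Localization to accuracy $\varepsilon_0$ takes $O(\sigma^2/(\mu\varepsilon_0)+\kappa\log(2+\Delta/\varepsilon_0))$ calls.*

*Proof.* Take $X=\mathbb R^n$ and $w=x^*$ in Lemma 1. By convexity, (5) and (6), the average of $t$ iterates has expected gap at most $(F(y_0)-F^*)/(\mu\alpha t)+\alpha\sigma^2$.

Suppose the expected initial gap is at most $\Delta_j=2^{-j}\Delta$. The choices $\alpha=\min\{1/(2L),\Delta_j/(4\sigma^2)\}$ and $t=\lceil4/(\mu\alpha)\rceil$ reduce it to $\Delta_j/2$, at a cost of at most $8\kappa+1+16\sigma^2/(\mu\Delta_j)$. Start at $0$, restart until $\Delta_j\le\varepsilon_0/20$, and apply Markov's inequality. ∎

Call a candidate *accurate* if its gap is at most $\varepsilon/4$.

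**Lemma 3.** *Suppose $\rho\le\kappa$ and $F(z)-F^*\le\varepsilon/\rho$. For any $I$, with probability at least $1/2$, the Probe Step either records an accurate candidate or produces $v\ne0$ with $\|v_S\|^2\ge h\|v\|^2$.*

*Proof.* We have $\|z-x^*\|\le r$. If $\|z_{I^c}\|>2r$, then $\|v_{S^c}\|\le r<\|v\|/2$, which suffices because $h\le3/4$.

Otherwise $\|x^*_{I^c}\|\le3r$. Apply Lemma 1 with $w=x_I^*\in X$. Bound $B(x^*,y_t)$ from below by the gradient term in (5), and average over $t$. With $\bar g=\ell^{-1}\sum_{t<\ell}\nabla f(y_t)$, Jensen's inequality gives
$$W:=F(\bar y)-F^*+\frac{\|\bar g-g^*\|^2}{2L}\le-\langle\bar g,x^*_{I^c}\rangle-\lambda\|x^*_{I^c}\|_1+E,\tag{7}$$
where
$$E=\frac{r^2}{2\alpha\ell}+\frac1\ell\sum_{t<\ell}\big(\alpha\|\xi_t\|^2+\langle\xi_t,w-y_t\rangle\big).$$
Since $\|w-y_t\|\le2r$, orthogonality of martingale differences yields
$$\mathbb E|E|\le\frac{Lr^2}\ell+\frac{4r\sigma}{\sqrt\ell},\qquad \mathbb E\|\tilde g-\bar g\|\le\frac\sigma{\sqrt\ell}.$$
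For large $C_1$, with probability at least $1/2$ we therefore have both $E\le\varepsilon/8$ and $\|\tilde g-\bar g\|\le\varepsilon/(48r)$. Assume this, and assume that $\bar y$ is not accurate, so $W>\varepsilon/4$.

Define $\bar v$ from $\bar g$ as $v$ is defined from $\tilde g$. The right side of (7) is at most $3r\|\bar v_S\|+W/2$. Thus
$$\|\bar v_S\|\ge\frac W{6r}>\frac\varepsilon{24r}\ge2\|v-\bar v\|.$$
Also $\|\bar v\|^2\le\|\bar g-g^*\|^2\le2LW$, because $|g_i^*|\le\lambda$. Consequently $v\neq0$ and
$$\frac{\|v_S\|^2}{\|v\|^2}\ge\frac{\|\bar v_S\|^2}{9\|\bar v\|^2}\ge\frac W{648Lr^2}\ge\frac\rho{5184\kappa}=h.\qquad∎$$

**The case $\rho>\kappa$.** Let $y$ keep the $s$ largest entries of the localized point $z$. Then $\|y-z\|\le\|x^*-z\|$, so $\|y-x^*\|\le2\|z-x^*\|$. Truncation does not increase the sum in (6). When localization succeeds, $F(y)-F^*\le(4\kappa+1)\varepsilon/(5\kappa)\le\varepsilon$. Since $\kappa<\rho$, Lemma 2 gives the required cost.

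From now on let $\rho\le\kappa$, and condition on successful localization. The hypothesis $\varepsilon\le\sigma^2/L$ gives $\ell=O(\sigma^2/(\mu\varepsilon\rho))$. Hence $O(\rho^2)$ probes cost $O(\rho\sigma^2/(\mu\varepsilon))$ calls, the same order as the leading term of localization.

**Point mode.** Suppose $I\subseteq S$, that $j$ indices of $S$ are missing, and that at least $j$ draws remain. Then the trial records an accurate candidate with probability at least $(h/2)^j/2$. For $j=0$, this holds because the second alternative of Lemma 3 is impossible. For $j>0$, that alternative supplies a new index of $S$ with probability at least $h$, and induction applies.

Some trial therefore records an accurate candidate with probability at least $1-e^{-3}>0.95$. Since $(2/h)^s\le13^{-s}\rho^2$, there are $O(\rho^2)$ probes and candidates.

Every candidate $y$ is $s$-sparse and satisfies $\|y-z\|^2\le5r^2$. Estimate $F(y)-F(z)$ by
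$$\frac1\ell\sum_{t=1}^\ell\big\langle g\big(z+\tfrac t\ell(y-z)\big),\,y-z\big\rangle+\lambda(\|y\|_1-\|z\|_1),$$
using fresh oracle answers $g(\cdot)$. The bias is at most $5Lr^2/\ell$ and the variance is at most $5\sigma^2r^2/\ell$. For large $C_1$, the error is at most $\varepsilon/8$ with probability at least $0.9$.

Give reward $1$ if the estimate is at most $\varepsilon/2$, and reward $0$ otherwise. Since $0\le F(z)-F^*\le\varepsilon/8$, accurate candidates have mean reward at least $0.9$. Candidates with gap above $\varepsilon$ have mean reward at most $0.1$.

Given $N'$ arms with rewards in $[0,1]$, median elimination [9] uses $O(N'\gamma^{-2}\log(1/\tau))$ pulls and, with probability at least $1-\tau$, returns an arm whose mean is within $\gamma$ of the best. Take $\gamma=1/2$ and $\tau=0.05$. This selects an $\varepsilon$-optimal candidate with $O(\rho^2\ell)$ calls. The total failure probability is at most $0.15$, which proves (i).

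**Cover mode.** Call a trial successful if it records an accurate candidate supported in $S$, or if its drawn indices cover $S$. If one index of $S$ is missing at the last probe, the second alternative of Lemma 3 lets the final draws find it with probability at least $1-1/e$. The same induction therefore gives success probability at least $(h/2)^{s-1}/4$. Some trial succeeds with probability above $0.95$.

Since $(2/h)^{s-1}\le13^{-(s-1)}\rho^2$, there are $O(\rho^2)$ probes. Moreover,
$$|J|\le13s(2/h)^s\le13s\cdot13^{-s}m\le m.$$

It remains to check the signs. By (5), (6) and $\varepsilon\le\lambda^2/(32L)$, we have $\|\nabla f(z)-g^*\|\le\lambda/4$. With probability at least $0.95$, also $\|\hat g-\nabla f(z)\|\le\lambda/4$. The predicted signs then agree with those of $x^*$ on $S\cap J$. Computing $\hat g$ costs $O(\sigma^2/(L\varepsilon))$ calls.

If $S\subseteq J$, the face contains $x^*$. Otherwise let $y$ be an accurate candidate supported in $S\cap J$, and let $d$ consist of its wrongly signed entries. Then $\langle g^*,d\rangle=\lambda\|d\|_1$, and (6) gives $2\lambda\|d\|_1\le\varepsilon$. By (5),
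$$F(y-d)-F(y)\le\|d\|_1\Big(-2\lambda+\sqrt{2L\varepsilon}+\frac{L\varepsilon}{4\lambda}\Big)\le0.$$
So $y-d$ is an $s$-sparse $\varepsilon$-optimal point of the face. The total failure probability is again at most $0.15$. Running the mode with the smaller $\rho$ gives $\rho=A\Pi$, which proves (ii). ∎

## Appendix B. Proofs of Theorems 2 and 3

The functions $\frac12\operatorname{dist}^2(\cdot,K)$ and $M_\theta$ are nonnegative, convex and $1$-smooth, and $\nabla M_\theta=P_{C_\theta}$. Both vanish at $p$, since $p\in K$ and every generator of $C_\theta$ has nonpositive inner product with $p$. Hence $f$ in (3) is $\mu$-strongly convex, with smoothness constant at most $\mu+L/2\le L$.

The function $\|x\|_1-\langle\zeta,x\rangle$ is also nonnegative and vanishes at $ap$. Therefore
$$x^*=ap,\qquad F^*=0,\qquad F(x)\ge\frac{La^2}4\psi_\theta(x/a).\tag{8}$$
Finally, $F(0)\le La^2s\le\Delta$ for small $\varepsilon$.

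**Lemma 4.** *In the plain or folded tree of depth $d$, let $\eta=1/(16kd)$. Suppose $x$ is $k$-sparse and $\operatorname{dist}(x,K)\le\eta/\sqrt q$. Then some leaf $w$ has $\langle b_w,x\rangle\ge1/(8k)$. If $\langle b_v,x\rangle\le0$ for some nonempty prefix $v$ of $\theta$, one can take $w\ne\theta$.*

*Proof.* Write $x'=P_Kx=\sum_w\pi(w)p_w$ for a distribution $\pi$ on the leaves. For a node $v$, let $\pi(v)$ be the mass of the leaves with prefix $v$.

Mark the root and every node $v$ with $\langle b_v,x\rangle\ne0$. In the folded tree, also mark $ij$ whenever the one-letter words $i$ and $j$ are both marked. Each level has at most $k^2+2k\le4k^2$ marked nodes, and at most $k$ leaves are marked. Let $V_l$ be the set of unmarked nodes at level $l$ with a marked parent.

At an unfolded level, $\pi(v)=\langle b_v,x'-x\rangle$ for $v\in V_l$. By Cauchy–Schwarz,
$$\sum_{v\in V_l}\pi(v)\le\eta\sqrt{|V_l|/q}\le2k\eta.$$
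At level one, the bound improves to $\eta$.

At the folded level, $ij\in V_2$ implies that $i$ is marked and $j$ is not. The at most $kq$ vectors $b_{ij}$ with $ij\in V_2$ are therefore orthonormal, and
$$\pi(ij)=\langle b_{ij},x'-x\rangle+\pi(ji).$$
The terms $\pi(ji)$ sum to at most the mass of $V_1$. So $V_2$ has mass at most $\sqrt k\,\eta+\eta\le2k\eta$.

Every unmarked leaf has a prefix in some $V_l$. The marked leaves thus have mass at least $1-2kd\eta=7/8$.

If $\langle b_v,x\rangle\le0$ for a prefix $v$ of $\theta$, then $2\pi(v)-1\le\langle b_v,x'\rangle\le\eta$, so $\pi(\theta)\le5/8$. The marked leaves other than $\theta$ then have mass at least $1/4$. In either case, a leaf of the required kind has $\pi(w)\ge1/(4k)$, and $\langle b_w,x\rangle\ge1/(4k)-\eta\ge1/(8k)$. ∎

**Lemma 5.** *In the plain and folded families, every $(k,\varepsilon)$-good face contains $p$. In the pool family, every such face contains $e_j$.*

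*Proof.* Suppose the face does not contain the stated vector, and let $x$ be any $k$-sparse point in it. If $\operatorname{dist}(x,K)>\eta/\sqrt q$, then $\psi_\theta(x)\ge\eta^2/(2q)$.

Otherwise, we claim that some generator $u$ of $C_\theta$ has $\langle u,x\rangle\ge1/(8k)$. In the first two families, some prefix $v$ of $\theta$ has $\langle b_v,x\rangle\le0$, so Lemma 4 supplies $u=b_w$ with $w\ne\theta$. In the pool family, $\langle e_j,x\rangle\le0$. Apply Lemma 4 to the tree coordinates and take $u=b_w-e_j$, which is a generator for every leaf $w$.

Since $\|u\|^2\le2$ and $u/(16k)\in C_\theta$, we get $M_\theta(x)\ge1/(256k^2)$. In both cases, $\psi_\theta(x)\ge1/(512k^2d^2q)$. Faces are cones, so (8) shows that every $k$-sparse point of the face has gap at least $La^2/(2048k^2d^2q)=2\varepsilon$. ∎

**Lemma 6.** *For every fixed $x$, averaging over the planted instance gives $\mathbb E\|P_{C_\theta}x-P_{C_0}x\|^2\le4q^{-d}$.*

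*Proof.* Write $P=P_{C_0}x$ as a convex combination of generators. Let $\omega_w$ be the total weight of the generators involving leaf $w$, so that $\sum_w\omega_w\le1$. It suffices to prove $\|P_{C_\theta}x-P\|\le2\omega_\theta$. The diameter of $C_0$ is at most $2$, which settles the case $\omega_\theta=1$.

Otherwise write $P=(1-\omega_\theta)P'+\omega_\theta P''$ with $P'\in C_\theta$ and $P''\in C_0$. We have $\langle x-P,u-P\rangle\le0$ for all $u\in C_0$. Averaging over $P'$ and $P''$ gives zero, so equality holds at $P'$. Hence
$$\|x-P\|^2+\|P_{C_\theta}x-P\|^2\le\|x-P_{C_\theta}x\|^2\le\|x-P'\|^2=\|x-P\|^2+\|P'-P\|^2.$$
Finally, $\|P'-P\|=\omega_\theta\|P'-P''\|\le2\omega_\theta$. ∎

**Lemma 7.** *Let $f$ be drawn from a finite family. Suppose a fixed vector field $g_0$ satisfies $\mathbb E\|\nabla f(x)-g_0(x)\|^2\le V$ for every $x$. Then the members have unbiased oracles of variance at most $\sigma^2$ with the following property. Any method making $T$ calls has, with probability at least $1-TV/\sigma^2$, the same output as when all its queries are answered by $g_0$.*

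*Proof.* Put $\delta=\nabla f(x)-g_0(x)$ and $\gamma=\|\delta\|^2/(\sigma^2+\|\delta\|^2)$. Return $g_0(x)+\delta/\gamma$ with probability $\gamma$, and $g_0(x)$ otherwise. This oracle is unbiased. Its variance is $\sigma^2$ if $\delta\ne0$ and zero if $\delta=0$.

Fix the method's random seed. The queries of the run answered by $g_0$ do not depend on $f$, and at each of them $\mathbb E\gamma\le V/\sigma^2$. A union bound completes the proof. ∎

**Completion of the proofs.** Choose
$$q=\big\lceil8\max\{\kappa^{2/(s+2)},m^{1/s}\}\big\rceil\ \text{ for the plain tree},\qquad q=\big\lceil8\kappa^{2/(d+2)}\big\rceil\ \text{ otherwise}.$$
In all cases $q^{d+2}\ge\kappa^2$. For the folded tree, the hypothesis of Theorem 3 gives $\lambda\le\mu a$.

Define $\psi_0$ using $C_0$ in place of $C_\theta$. Let $g_0(x)=\mu x+\frac{La}4\nabla\psi_0(x/a)$, with $\lambda\mathbf 1$ subtracted in the two unfolded families. By Lemma 6,
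$$\mathbb E\|\nabla f(x)-g_0(x)\|^2\le8\mu^2a^2s+\frac{L^2a^2}{2q^{d+2}}\le9\mu^2a^2s.$$

Next, a face chosen independently of the instance meets the necessary condition of Lemma 5 with probability at most $9/16$:

- In the plain family, a face of size at most $m$ contains $p$ with probability at most $m/q^s\le1/8$.
- In the pool family, such a face contains $e_j$ with probability at most $1/2$.
- In the folded family, no face of any size contains both $b_{ij}$ and $b_{ji}$ for $i\ne j$. The probability is at most $1/2+1/(2q)\le9/16$.

By Lemma 7, a method making at most $\sigma^2/(72\mu^2a^2s)$ calls succeeds with average probability at most $9/16+1/8<3/4$. Substituting the value of $a$ gives
$$T^*\ge\frac c{k^2s^3}\cdot\frac\kappa q\cdot\frac{\sigma^2}{\mu\varepsilon}.$$

In the folded family, $\kappa/q\ge\kappa^{s/(s+2)}/9$, which proves Theorem 3. In the plain family, $\kappa/q\ge\min\{\kappa^{s/(s+2)},\kappa m^{-1/s}\}/9$. In the pool family, $\kappa/q\ge\kappa^{(s-1)/(s+1)}/9$. The last two bounds prove Theorem 2 for $s\ge2$.

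For $s=1$, replace the pool family by $f(x)=\frac\mu2\|x-ae_j\|^2-\lambda\langle\mathbf 1,x\rangle$ on $\mathbb R^{2m}$, with $j$ uniform and $a^2=4\varepsilon/\mu$. A good face must contain $e_j$. Lemma 7 with $g_0(x)=\mu x-\lambda\mathbf 1$ and $V=4\mu\varepsilon$ gives $T^*\ge\sigma^2/(32\mu\varepsilon)$, as required. ∎

## Appendix C. Proof of Theorem 4

The components (4) are $\mu$-strongly convex and $L$-smooth. Their gradient noise is $-\sigma(b-\mathbb Eb)/\sqrt D$ in the first block and zero elsewhere, which proves (ii).

**The minimizer.** Let $t=(5u,0,0)$. Since $\sigma\mathbb Eb/\sqrt D=5\mu au$, we have, up to an additive constant,
$$F(x)=a^2\phi(x/a-o)+\lambda(\|x\|_1-\langle\mathbf 1,x\rangle),\qquad \phi(y)=\frac\mu2\|y-t\|^2+\frac{L-\mu}2\operatorname{dist}^2(y,K_p).$$
For every $w\in K_0$,
$$\langle t-p,w-p\rangle\le4(\tfrac12-1)+1+1=0.$$
Every point of the segment from $p$ to $t$ therefore has projection $p$ on $K_p$. It follows that $\nabla\phi$ vanishes at $y^\circ=p+(t-p)/\kappa$.

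The point $a(y^\circ+o)$ is nonnegative, so it minimizes $F$. It has $2D+1\le s$ nonzero entries, which proves (i). Also, $\min\phi\le\phi(p)=9\mu$.

**A good face contains $e_j$.** Let $x$ be $k$-sparse with $x^3_j\le0$, and put $y=x/a-o$. Consider $w=\gamma p+(1-\gamma)w'$ with $w'\in K_0$ and $\gamma\in[0,1]$.

If $\gamma\ge1/2$, coordinate $j$ gives $\|w-y\|\ge1/2$. If $\gamma<1/2$, the second block of $w$ has mass at least $\sqrt D/8$ outside the support of $y$, spread over at most $32k$ coordinates. In both cases $\|w-y\|^2\ge D/(2048k)$, and the bound passes to the closure $K_p$.

Let $Q=\kappa s/k\ge2^{20}$. Using $D\ge s/4$ and $a^2\ge\sigma^2/(625\mu^2T)$, we obtain
$$F(x)-F^*\ge\mu a^2(2^{-15}Q-9)\ge2^{-16}\mu a^2Q>\varepsilon.$$

**A fixed query rarely detects $p$.** Fix $y$ and put $v=y-P_{K_0}y$. The projection $P_{K_0}y$ maximizes $\langle v,\cdot\rangle$ on $K_0$. Hence $P_{K_p}y=P_{K_0}y$ whenever some $w\in K_0$ satisfies $\langle v,w\rangle\ge\langle v,p\rangle$. We construct such a $w$ block by block.

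1. The ball in the first block attains the value $\|v^1\|/2$. By Hoeffding's inequality, $\langle v^1,u\rangle$ exceeds this with probability at most $e^{-D/8}$.
2. Since $Y$ is upward closed, all entries of $v^2$ are nonpositive. Let $H$ index $2k$ entries of $v^2$ of smallest magnitude, and let $\tau$ be the largest of these magnitudes. The point $\frac{\sqrt D}{4k}\mathbf 1_H\in Y$ attains at least $-\tau\sqrt D/2$. The vector $\mathbf 1_U/\sqrt D$ attains at most this value unless $|U\cap H|>D/2$. That event has probability at most $2^D16^{-D/2}=2^{-D}$.
3. In the third block, take $e_j$ itself.

The two projections therefore differ with probability at most $2e^{-D/8}$.

**Adaptive queries.** Give the method its sampled vectors $b_1,\dots,b_T$ for free. Define a reference run by replacing $K_p$ with $K_0$ in (4). This run depends only on the samples and the method's seed. Let $\mathcal B$ be the event that the two projections of $x/a-o$ differ at some reference query $x$. Outside $\mathcal B$, all values and gradients agree, so the true and reference runs coincide.

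Let $\mathbb P_0$ be the law under which the samples are uniform sign vectors independent of $p$. The fixed-query bound gives $\mathbb P_0(\mathcal B)\le2Re^{-D/8}$. The true law has density
$$\Lambda=\prod_{l=1}^T\prod_{i=1}^D\big(1+\beta\,b_{l,i}\operatorname{sign}(u_i)\big)$$
with respect to $\mathbb P_0$, and $\mathbb E_0\Lambda^2=(1+\beta^2)^{DT}\le e^{D/16}$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal B)\le\sqrt{2R}\,e^{-D/32}\le\sqrt{2R}\,e^{-s/128}.$$

Under the true law, $j$ is independent of the samples and the seed. The reference face therefore has size at most $m$ and contains $e_j$ with probability at most $m/N\le m/(n-33k)$. Adding $\mathbb P(\mathcal B)$ bounds the success probability averaged over $p$. Some instance has success probability no larger than this average, which proves (iii). ∎
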